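# Rank Transfer Between Eigenmatrices and the Arithmetic Kakeya Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank principal eigenmatrix analysis assumes that a principal component of length $d$ has low rank once it is folded into a nearly square matrix. We ask how far the ranks in a few such shapes control the rank in other shapes. Suppose that $m\ge2$ consecutive nearly square shapes have rank at most $k$, and let $1/2<\beta<1$. For large $d$, we show that the largest possible rank in the shape $d^\beta\times d^{1-\beta}$ equals the extremal function of the Katz–Tao sum-difference problem, up to a factor depending only on $m$. It has order $k^2$ for two shapes, and its exponent tends to one as $m$ grows if and only if the arithmetic Kakeya conjecture holds. The proof rests on an inverse theorem that needs only two matricizations. The same theorem yields a polynomial-time initializer for the rank-truncated power method. For fixed rank, it succeeds at the statistically optimal order of signal strength.

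## 1 Introduction

Principal component analysis can be inconsistent in high dimensions unless the leading eigenvector has some structure, and the usual choice is sparsity (Johnstone and Lu, 2009). Balasubramanian, Chen, Fan and Wu (2019) proposed an alternative: cut the eigenvector into columns of length about $\sqrt d$ and assume that the resulting *eigenmatrix* has low rank. They estimate it by SMART-PM, a rank-truncated version of the power method of Yuan and Zhang (2013). They leave its initialization open and conjecture a statistical-computational trade-off.

The column length in this model is chosen by the analyst. The example that motivates the model does not depend on that choice.

**Example 1 (Circulant Matrices).** A circulant matrix has a basis of eigenvectors of the form $(1,\zeta,\dots,\zeta^{d-1})$. Each has rank one for every column length dividing $d$.

**Example 2 (Sparse, Short and Periodic Vectors).** A $k$-sparse vector has rank at most $k$ in every shape. A vector supported on the first $kp$ coordinates has rank at most $k$ for every column length $w\ge p$. In contrast, for $d=p(p+1)$, the indicator of the multiples of $p$ has rank one for column length $p$ and rank $p$ for column length $p+1$.

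Thus one shape does not control the others. This paper studies the question: *does low rank in a few shapes force low rank in the other shapes, and at what price?* We prove three results.

1. Two coprime shapes of rank at most $k$ force the vector to obey a linear recurrence of order at most $k^2$, apart from short transients after at most $k^2$ change points. Both counts are sharp.
2. For $m$ consecutive shapes, the best rank bound for taller shapes is $k^{\alpha_m+o(1)}$, where $\alpha_m$ is the sum-difference exponent of $m$-term progressions. This is our main result.
3. With a second low-rank shape and fixed $k$, SMART-PM can be initialized efficiently under Gaussian noise at signal strength of order $d^{1/4}$, which is optimal. With one shape, known efficient methods need order $d^{1/2}$.

That exponential polynomials have low-rank reshapings is standard (Khoromskij, 2011; Oseledets, 2013; Boussé et al., 2017). The classical converses assume much more than we do. Kronecker's theorem on Hankel matrices bounds the joint span of all overlapping windows. Cobham's theorem (1969), and its extension to regular sequences by Bell (2007), concern infinite sequences and all powers of two bases. We use two matrices formed from one finite vector, closer in spirit to the two-period theorem of Fine and Wilf (1965). The exponents $\alpha_m$ come from work on the Kakeya problem (Katz and Tao, 1999; Green and Ruzsa, 2019; Tao, 2025). To our knowledge they have not been connected with matricization ranks. We identify our exponents with them and do not improve their numerical bounds.

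**Organization:** §2 formulates the problems and describes the initializer. §3 states the theorems, §4 gives the matching examples, and §5 discusses what remains open. The appendices contain the full proofs of the upper bounds.

**Notation:** Coordinates start at $0$, intervals consist of integers, and $\boldsymbol x\in\mathbb R^d$ is extended by zero to a sequence on $\mathbb Z$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The shift is $(Sf)(n)=f(n+1)$. For $Z\subset\mathbb C$, let $Z^w=\{\zeta^w:\zeta\in Z\}$.

**Definition 1.1 (Rank in a Shape).** The *$w$-columns* of $f:\mathbb Z\to\mathbb C$ are the vectors $(f(jw+i))_{0\le i<w}$, $j\in\mathbb Z$. The dimension of their span is $r_w(f)$. Thus $r_w(\boldsymbol x)$ is the rank of the $w\times\lceil d/w\rceil$ matricization $\mathrm{mat}_w(\boldsymbol x)$, whose last column is padded with zeros if necessary.

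**Definition 1.2 (Exponential Polynomial).** An *exponential polynomial* is a finite sum $f(n)=\sum_\zeta\pi_\zeta(n)\zeta^n$, with distinct nonzero $\zeta\in\mathbb C$ and nonzero polynomials $\pi_\zeta$. Its *multiplicities* are $\mu_\zeta=1+\deg\pi_\zeta$, its *order* is $\sum_\zeta\mu_\zeta$, and its *minimal polynomial* is $\prod_\zeta(z-\zeta)^{\mu_\zeta}$. The zero sequence has order $0$.

Recall that if $Q(0)\ne0$, the solutions of $Q(S)f=0$ are the exponential polynomials whose minimal polynomial divides $Q$. Any $\deg Q$ consecutive values can be prescribed freely, and they determine the solution.

## 2 Eigenmatrices in Several Shapes

### 2.1 The Model and the Problem

Let $d=p^2$ and $p\ge m\ge2$. The *rank transfer problem* is to determine

$$
R_m(k,w)=\max\{r_w(\boldsymbol x):\ \boldsymbol x\in\mathbb R^d,\ \ r_{p+t}(\boldsymbol x)\le k\ \text{ for }0\le t<m\}.
$$

The first $p$ coordinates can be arbitrary, so $R_m(k,w)\ge\min\{w,\lfloor p/w\rfloor\}$. Hence no dimension-free bound exists for $1\ll w\ll p$. Also $R_m(k,w)\le\lceil d/w\rceil$. The range of interest is therefore $p\lesssim w\ll d$.

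**Definition 2.1 (Sum-Difference Function).** Let $K_m(k)$ be the largest size of a set $\Gamma\subset\mathbb Z^2$ whose points have distinct second coordinates and which satisfies

$$
|\{a+tb:(a,b)\in\Gamma\}|\le k\qquad(0\le t<m).
$$

Let $\alpha_m$ be the least $\alpha$ such that $K_m(k)\le k^\alpha$ for all $k$.

In words, $K_m(k)$ counts $m$-term progressions with distinct differences when each term is confined to $k$ values. Clearly $K_m(k)\le k^2$. Taking $\Gamma+\ell\Gamma'$ with $\ell$ large gives $K_m(kk')\ge K_m(k)K_m(k')$, so $K_m(k)=k^{\alpha_m+o(1)}$. In the notation of Tao (2025), $\alpha_m=\mathrm{SD}(\{0,\dots,m-1\};\infty)$.

The *arithmetic Kakeya conjecture* is equivalent to $\alpha_m\to1$. It implies that Besicovitch sets have full upper Minkowski dimension in every $\mathbb R^n$ (Green and Ruzsa, 2019, §1 and Conjecture 1′).

For the statistical problem, let $d=pq$ with $p<q\le2p$. We observe

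$$
\boldsymbol A=\lambda\,\bar{\boldsymbol x}\bar{\boldsymbol x}^\top+\boldsymbol E,\qquad\lambda>0,\quad\|\bar{\boldsymbol x}\|=1,\tag{1}
$$

where $\boldsymbol E$ is symmetric. We measure the noise by

$$
\rho=\max\{|\boldsymbol y^\top\boldsymbol E\boldsymbol z|:\ \|\boldsymbol y\|=\|\boldsymbol z\|=1,\ \ r_p(\boldsymbol y),r_p(\boldsymbol z)\le2k\}.
$$

### 2.2 An Initializer for SMART-PM

We use two kinds of *test subspaces* of $\mathbb R^d$.

- For each $0\le j<q$, take the vectors supported on the $j$th $p$-column.
- For each nonzero $\boldsymbol g$ of the form $(\cos n\theta)_{0\le n<p}$ or $(\sin n\theta)_{0\le n<p}$, with $\theta\in\frac{2\pi}{3p}\mathbb Z$, take $\{\boldsymbol y:\mathrm{mat}_p(\boldsymbol y)=\boldsymbol g\boldsymbol v^\top,\ \boldsymbol v\in\mathbb R^q\}$.

**Algorithm 1.**

1. Let $\boldsymbol x_0$ maximize $\boldsymbol y^\top\boldsymbol A\boldsymbol y$ over the unit vectors in the union of the test subspaces.
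2. For $t=1,2$, take a best rank-$k$ approximation of $\mathrm{mat}_p(\boldsymbol A\boldsymbol x_{t-1})$ in Frobenius norm. Vectorize and normalize it to obtain $\boldsymbol x_t$.
3. Return $\boldsymbol x_2$.

Step 1 solves at most $8p$ symmetric eigenproblems of order at most $2p$. Step 2 consists of two iterations of SMART-PM. The running time is polynomial in $d$, uniformly in $k$.

## 3 Theoretical Analysis

We begin with the inverse theorem, on which the other two results depend.

**Assumption 1.** The integers $p<q\le2p$ are coprime, $d\le pq$, and the nonzero vector $\boldsymbol x\in\mathbb R^d$ satisfies $r_p(\boldsymbol x)\le k$ and $r_q(\boldsymbol x)\le k$.

**Theorem 1.** *Under Assumption 1, put $L=1800k^4p$. There are points $0\le n_1<\dots<n_s<n_{s+1}=d$, a polynomial $Q$ with $Q(0)\neq0$, and solutions $f_1,\dots,f_s$ of $Q(S)f=0$ such that*

$$
x(n)=0\quad(n<n_1),\qquad x(n)=f_i(n)\quad(n_i+L\le n<n_{i+1}),\tag{2}
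$$

*and $\max\{s,\deg Q\}\le r_p(\boldsymbol x)\,r_q(\boldsymbol x)$. For every $w\ge1$,*

$$
r_w(\boldsymbol x)\le\deg Q+s\,(L/w+2)+1.\tag{3}
$$

*In particular, $r_w(\boldsymbol x)\le5\,r_p(\boldsymbol x)\,r_q(\boldsymbol x)$ for all $w\ge L$.*

We call $n_1,\dots,n_s$ the *change points* and the intervals $[n_i,n_i+L)$ the *transients*.

*Proof outline.* The complete proof, in Appendix A, has four steps.

1. Lemmas 1 and 2 arrange windows of $\boldsymbol x$ in a grid whose rows and columns have small spans. This produces a local recurrence in every interval of length $L$.
2. Lemma 3 shows that the continuation of such a recurrence to all of $\mathbb Z$ stays within the column spaces of $\boldsymbol x$.
3. Lemma 4 bounds its order, using that $\zeta^p$ and $\zeta^q$ determine $\zeta$.
4. Lemma 5 shows that the places where $\boldsymbol x$ leaves a continuation occupy few residues modulo $p$ and modulo $q$. ∎

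We can now state the main result.

**Theorem 2.** *Let $d=p^2$, $p\ge m\ge2$ and $k\ge1$. There is a constant $C_m$, depending only on $m$, such that for every $w\ge1$,*

$$
R_m(k,w)\le C_m\,(1+k^4p/w)\,K_m(k).\tag{4}
$$

*Moreover, there is $B=B(m,k)$ such that*

$$
K_m(k)\le R_m(k,w)\le2C_mK_m(k)\qquad\text{whenever }B\sqrt d\le w\le d/B.\tag{5}
$$

*Proof.* Appendix B proves (4), which gives the upper bound in (5) once $B\ge k^4$. The lower bound is Proposition 1 in §4. ∎

**Remark 1.** Fix $1/2<\beta<1$ and let $w=\lfloor d^\beta\rfloor$. By (5),

$$
\lim_{k\to\infty}\ \limsup_{p\to\infty}\ \frac{\log R_m(k,w)}{\log k}=\alpha_m .
$$

For two shapes the exponent is $2$. For three shapes, the substitution $(a,b)\mapsto(a,a+2b)$ identifies it with the classical sum-difference exponent. This is at least $1.77898$ (Lemm, 2015) and at most $11/6$ (Katz and Tao, 1999), and Farnamfar (2026) reports an upper bound below $1.8264$. Finally, the assertion that for every $\varepsilon>0$ some fixed number of consecutive shapes forces rank $O_\varepsilon(k^{1+\varepsilon})$ in this range is equivalent to the arithmetic Kakeya conjecture.

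**Theorem 3.** *In model (1), suppose that $\bar{\boldsymbol x}$ satisfies Assumption 1 and that $\lambda\ge32000\,k^6\rho$. Then Algorithm 1 returns a vector with*

$$
\min_\pm\|\boldsymbol x_2\pm\bar{\boldsymbol x}\|\le8\rho/\lambda.
$$

*If $\boldsymbol E=(\boldsymbol G+\boldsymbol G^\top)/\sqrt2$, where $\boldsymbol G$ has independent standard Gaussian entries, then $\rho\le12\sqrt{kp}$ with probability at least $1-e^{-kp}$.*

The proof is in Appendix C.

**Remark 2.** Under Gaussian noise the error is $O(\sqrt{kp}/\lambda)$ as soon as $\lambda\gtrsim k^{13/2}\sqrt p$. By §4.3 this error is minimax optimal, and the condition on $\lambda$ is optimal up to the factor $k^6$.

With one shape and $k=1$, model (1) is a fourth-order spiked tensor model with sides of order $p$. Known polynomial-time methods for such models need $\lambda$ of order $p$, and this is believed to be necessary (Richard and Montanari, 2014; Kunisky et al., 2019). A second shape leaves the minimax rate unchanged and, for fixed $k$, removes this conjectured gap.

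## 4 Extremal Examples

### 4.1 Vectors Built from Progressions

**Proposition 1.** *The lower bound in (5) holds for sufficiently large $B(m,k)$, and it is witnessed by a vector with entries in $\{0,1\}$.*

*Proof.* Take $\Gamma$ attaining $K_m(k)$. After a translation, its points satisfy $0\le a\le H$ and $-H\le b\le0$, where $H\ge1$ depends only on $m,k$. The range in (5) forces $p\ge B^2$. Taking $B$ large, we may therefore assume that $p$ is large in terms of $H$ and that

$$
2Hp<w\le p^2/(8H).
$$

The interval $(p/(4H),p/(2H))$ then contains at least three primes, and the product of any three exceeds $w$. Choose one, $\ell$, that does not divide $w$. Let $\boldsymbol x$ be the indicator of

$$
\{\ell(a-pb):(a,b)\in\Gamma\}.
$$

The numbers $a-pb$ lie in $[0,2Hp]$, so the support lies in $[0,p^2)$. Since $a-pb\equiv a+tb\pmod{p+t}$, the matrix $\mathrm{mat}_{p+t}(\boldsymbol x)$ has at most $k$ nonzero rows for each $0\le t<m$.

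The numbers $a-pb$ differ pairwise by at least $p/2$, because the values of $b$ are distinct. The support points therefore differ by at least $\ell p/2\ge w$, and lie in different $w$-columns. They also lie in different rows, because $\ell$ is coprime to $w$ and $2Hp<w$. Hence $r_w(\boldsymbol x)=|\Gamma|$. ∎

### 4.2 Sharpness of the Two Counts

Let $d=pq$, with $p$ large in terms of $k$. Neither bound in Theorem 1 can be lowered while the other is kept.

For the change points, take the indicator of $\{(2L/p)(ap+kbq):0\le a,b<k\}$. Its support occupies at most $k$ residues modulo each of $p$ and $q$, so Assumption 1 holds. The $k^2$ support points are at least $2L$ apart. A nonzero solution of a recurrence of order at most $k^2$ cannot have $k^2$ consecutive zeros. Each support point thus lies in some $[n_i,n_i+L+k^2)$, which forces $s\ge k^2$.

For the order, let $k$ be odd and take the real vector

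$$
x(n)=\sum_{|a|<k/2}e^{2\pi\mathrm i an/p}\sum_{|b|<k/2}e^{2\pi\mathrm i bn/q},\qquad0\le n<d.
$$

The first factor is $p$-periodic and the second has order $k$, so $r_p(\boldsymbol x)\le k$. Likewise $r_q(\boldsymbol x)\le k$. The product has $k^2$ distinct frequencies. Since $n_1=0$ and $s\le k^2$, some interval in (2) is longer than $2k^2$. There $Q(S)\boldsymbol x$ has $k^2$ consecutive zeros, so all $k^2$ frequencies give roots of $Q$.

### 4.3 The Statistical Lower Bound

Let $k\le p$. Every unit vector supported on the first $kp$ coordinates satisfies Assumption 1, so (1) contains the unstructured Gaussian spiked model of dimension $kp$. The Kullback–Leibler divergence between the laws for two spikes $\boldsymbol x,\boldsymbol y$ is at most $\lambda^2\|\boldsymbol x-\boldsymbol y\|^2/2$. The standard Fano argument on a packing of a spherical cap gives minimax error at least of order $\min\{1,\sqrt{kp}/\lambda\}$.

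## 5 Discussion

Low rank in a few nearly square shapes forces low rank in all taller ones. In the range (5), sparse vectors are the worst case up to a constant, although the hypothesis allows dense vectors.

Three questions remain. First, the transient length $O(k^4p)$ is probably not optimal. When $w$ is comparable to $p$, (4) exceeds $K_m(k)$ by a factor of order $k^4$, and we do not know the sharp exponent there. Second, Theorems 1 and 2 use exact ranks, and our proofs give no version for approximate ranks. Third, Theorem 3 treats a single spike. A general signal matrix with an eigen-gap would require a different rule for selecting the initializer.

## Appendix A: Proof of Theorem 1

Assumption 1 is in force. With Theorem 2 in mind, we treat all lengths in

$$
\mathcal W=\{w:\ p\le w\le2p,\ r_w(\boldsymbol x)\le k\}
$$

together. Note that $p,q\in\mathcal W$. Let $\mathcal U_w\subset\mathbb C^w$ be the span of the $w$-columns of $\boldsymbol x$. Put

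$$
M=2(k+2)p,\qquad D=7k^2,\qquad N=12D^2=588k^4,
$$

so that $3Np+M\le L$.

### A.1 Local Recurrences

The first lemma uses a leave-one-out argument of the kind found in Gärtner and Welzl (2001).

**Lemma 1.** *Let $(\boldsymbol y_{ab})_{0\le a,b<N}$ be an array of vectors in which each row and each column spans a space of dimension at most $D$. Then some subspace $V$ of dimension less than $2D^2$ contains at least half of the entries.*

*Proof.* Draw $a_1,\dots,a_{2D}$ independently and uniformly, and let $V$ be the span of rows $a_1,\dots,a_{2D-1}$. Then $\dim V<2D^2$.

Fix $b$. Among $\boldsymbol y_{a_1b},\dots,\boldsymbol y_{a_{2D}b}$, those that lie outside the span of the others are linearly independent, so there are at most $D$ of them. By symmetry, $\boldsymbol y_{a_{2D}b}$ lies in the span of the others, and hence in $V$, with probability at least $1/2$. Averaging over $b$ shows that the expected fraction of entries in $V$ is at least $1/2$. ∎

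**Lemma 2.** *Suppose $p\ge N$. Every interval $[n,n+L)$ contains an interval of length $M$ on which $\boldsymbol x$ agrees with an exponential polynomial of order less than $p$.*

*Proof.* Let $W(\nu)=(x(\nu+i))_{0\le i<M}$. This window meets at most $2k+5\le7k$ of the $p$-columns. When $\nu$ is fixed modulo $p$, it is the image, under one fixed linear map, of a tuple of at most $7k$ vectors in $\mathcal U_p$. Such windows therefore span a space of dimension at most $D$. The same holds when $\nu$ is fixed modulo $q$. Thus Lemma 1 applies to

$$
\boldsymbol y_{ab}=W(n+ap+bq),\qquad0\le a,b<N.
$$

The $N^2$ starting points are distinct, because $p,q$ are coprime and $N\le p$. They lie in $[n,n+3Np)$. Divide this interval into $3N$ intervals of length $p$. One of them contains at least $N/6=2D^2$ starting points whose windows lie in $V$. These windows are linearly dependent. Hence

$$
\sum_{i=0}^hc_iW(n'+i)=0
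$$

for some $n'\in[n,n+3Np)$, some $0\le h<p$, and coefficients with $c_0c_h\ne0$.

This says that $\sum_ic_ix(\nu+i)=0$ for $n'\le\nu<n'+M$. The solution of this recurrence on $\mathbb Z$ with initial values $x(n'),\dots,x(n'+h-1)$ therefore agrees with $\boldsymbol x$ on $[n',n'+M)$. When $h=0$, that solution is zero. ∎

### A.2 Continuation and Order

Call an exponential polynomial *admissible* if its order is at most $p$ and all its $w$-columns lie in $\mathcal U_w$ for every $w\in\mathcal W$.

**Lemma 3.** *An exponential polynomial $f$ of order at most $p$ that agrees with $\boldsymbol x$ on an interval of length $M$ is admissible.*

*Proof.* Fix $w\in\mathcal W$, and let $\mathcal V$ be the solution space of the minimal polynomial of $f$. The operator $T=S^w$ is invertible on $\mathcal V$. Restriction to $[0,w)$ is injective on $\mathcal V$, and it sends $T^jf$ to the $j$th $w$-column of $f$.

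The interval of agreement contains $k+1$ consecutive complete $w$-columns, say those numbered $j_0,\dots,j_0+k$. They lie in $\mathcal U_w$, so $T^{j_0}f,\dots,T^{j_0+k}f$ are linearly dependent. Considering the first of these that depends on its predecessors shows that their span $\mathcal K$ is $T$-invariant. Since $T$ is injective, $T\mathcal K=\mathcal K$. Thus $T^jf\in\mathcal K$ for all $j\in\mathbb Z$, and restriction maps $\mathcal K$ into $\mathcal U_w$. ∎

**Lemma 4.** *Let $f$ be admissible, and let $Z_h=\{\zeta:\mu_\zeta\ge h\}$. Then*

$$
\sum_{h\ge1}|Z_h^w|\le r_w(\boldsymbol x)\qquad(w\in\mathcal W),\tag{6}
$$

*and $f$ has order at most $r_p(\boldsymbol x)r_q(\boldsymbol x)$. If $p\ge2k^2$, the admissible sequences form a vector space.*

*Proof.* By the injectivity used in Lemma 3, $r_w(f)$ is the dimension of the span of the $T^jf$. This is the least degree of a nonzero polynomial in $T$ that annihilates $f$. We have

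$$
(T-\zeta^w)\big(\pi(n)\zeta^n\big)=\zeta^w\big(\pi(n+w)-\pi(n)\big)\zeta^n .
$$

The difference on the right kills constants and lowers any positive degree by exactly one. Components with different $\zeta$ lie in independent $T$-invariant subspaces. The least annihilating polynomial is therefore the least common multiple of the $(z-\zeta^w)^{\mu_\zeta}$, and

$$
r_w(f)=\sum_{\eta\in Z_1^w}\max\{\mu_\zeta:\zeta^w=\eta\}=\sum_h|Z_h^w|.
$$

Admissibility gives $r_w(f)\le r_w(\boldsymbol x)$, which proves (6).

Since $p,q$ are coprime, the map $\zeta\mapsto(\zeta^p,\zeta^q)$ is injective. The order of $f$ is thus

$$
\sum_h|Z_h|\le\sum_h|Z_h^p|\,|Z_h^q|\le r_p(\boldsymbol x)r_q(\boldsymbol x)\le k^2.
$$

A linear combination of two admissible sequences has order at most $2k^2$, and its columns lie in the required spaces. This gives the last claim. ∎

### A.3 Change Points

**Lemma 5.** *There is a representation (2) with the following properties.*

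1. *We have $n_{i+1}-n_i\ge p$ for $1\le i<s$.*
2. *For each $w\in\mathcal W$, the points $n_1,\dots,n_s$ occupy at most $r_w(\boldsymbol x)$ residues modulo $w$.*
3. *$Q$ is the minimal polynomial of an admissible sequence.*

*Proof.* Let $n_1$ be the first index with $x(n_1)\ne0$. If $p<N$, then $L>3p^2>d$, and we may take $s=1$, $Q=1$ and $f_1=0$. So assume $p\ge N$, and set $f_0=0$.

Suppose $n_i<d$ has been chosen. If $n_i+L\ge d$, stop with $s=i$ and $f_i=0$. Otherwise, Lemmas 2 and 3 give an admissible $f_i$ that agrees with $\boldsymbol x$ on an interval $I_i\subset[n_i,n_i+L)$ of length $M$. Let $n_{i+1}$ be the first index after $I_i$ and below $d$ at which $\boldsymbol x$ and $f_i$ differ. If there is none, stop with $s=i$. Successive change points are at least $M$ apart, so the process ends. It gives (2) and property 1.

For each $1\le i\le s$, the sequence $\boldsymbol x-f_{i-1}$ vanishes on $[n_i-M,n_i)$ and is nonzero at $n_i$. Fix $w\in\mathcal W$ and consider its $w$-column containing $n_i$. This column belongs to $\mathcal U_w$, because $f_{i-1}$ is admissible. Since $M\ge w$, its first nonzero entry is in position $n_i\bmod w$. Vectors with different first nonzero positions are linearly independent, which proves property 2.

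Finally, in a generic linear combination of $f_1,\dots,f_s$, each $\zeta$ has the largest multiplicity that it has in any $f_i$. This combination is admissible by Lemma 4. Its minimal polynomial $Q$ annihilates every $f_i$. ∎

*Proof of Theorem 1.* Use the representation in Lemma 5. Since $d\le pq$, a change point is determined by its residues modulo $p$ and $q$. Hence $s\le r_p(\boldsymbol x)r_q(\boldsymbol x)$. Lemma 4 gives the same bound for $\deg Q$.

Now let $w\ge1$. At most $s(L/w+2)+1$ of the $w$-columns meet a transient or contain the index $d$. Every other column is zero or lies within one interval $[n_i+L,n_{i+1})$. By shift invariance, all these other columns are restrictions to $[0,w)$ of solutions of $Q(S)f=0$. They span a space of dimension at most $\deg Q$, which proves (3). ∎

## Appendix B: Proof of the Upper Bound in Theorem 2

Let $\boldsymbol x\ne0$ be feasible for $R_m(k,w)$. Assumption 1 holds with $q=p+1$, and $p,\dots,p+m-1\in\mathcal W$. Take the representation in Lemma 5. Substituting the next two lemmas into (3) proves (4).

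**Lemma 6.** *We have $s\le m!\,K_m(k)$.*

*Proof.* Write $n_i=a_i-pb_i$, with $0\le a_i<p$ and $-p<b_i\le0$. The $b_i$ are distinct by property 1 of Lemma 5. For $0\le t<m$,

$$
a_i+tb_i\equiv n_i\pmod{p+t},\qquad\Big\lfloor\frac{a_i+tb_i}{p+t}\Big\rfloor\in\{-t,\dots,0\}.
$$

Group the points $(a_i,b_i)$ by the values of these $m$ integer parts. There are at most $m!$ groups. Within a group, $a_i+tb_i$ is determined by $n_i\bmod(p+t)$, so it takes at most $k$ values by property 2. Each group therefore has at most $K_m(k)$ points. ∎

**Lemma 7.** *We have $\deg Q\le(m-1)!\,k^{m/(m-1)}\le2^m(m-1)!\,K_m(k)$.*

*Proof.* We use the inequality of Loomis and Whitney (1949): a finite subset $Y$ of a product of $m$ sets satisfies $|Y|^{m-1}\le\prod_t|\mathrm{pr}_tY|$, where $\mathrm{pr}_t$ forgets coordinate $t$.

Put $g=(m-1)!$ and $v_t=(p+t)/\gcd(p+t,g)$. The $v_t$ are pairwise coprime. Indeed, a prime dividing both $v_t$ and $v_{t'}$ would divide $t-t'$ to a higher power than it divides $g$, whereas $t-t'$ divides $g$.

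Consequently, the group $\mathbb G$ of $(v_0\cdots v_{m-1})$th roots of unity is the direct product of the groups of $v_t$th roots of unity. On a coset of $\mathbb G$ in $\mathbb C\setminus\{0\}$, the map $\zeta\mapsto\zeta^{v_t}$ has the same fibers as $\mathrm{pr}_t$. Different cosets have disjoint images under this map.

Let $Z_h$ be the set of roots of $Q$ of multiplicity at least $h$. Split $Z_h^g$ into its parts $Y_{h,c}$ in the cosets $c$. The Loomis–Whitney and arithmetic-geometric mean inequalities give

$$
|Y_{h,c}|\le\Big(\frac1m\sum_t|Y_{h,c}^{v_t}|\Big)^{m/(m-1)}.
$$

Since $p+t$ divides $gv_t$, (6) gives

$$
\sum_{h,c}|Y_{h,c}^{v_t}|=\sum_h|Z_h^{gv_t}|\le\sum_h|Z_h^{p+t}|\le k.
$$

Using $\sum_iu_i^\gamma\le(\sum_iu_i)^\gamma$ for $u_i\ge0$ and $\gamma\ge1$, we obtain

$$
\deg Q=\sum_h|Z_h|\le g\sum_{h,c}|Y_{h,c}|\le g\,k^{m/(m-1)}.
$$

For the second inequality, let $\nu=\lfloor k^{1/(m-1)}\rfloor$ and

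$$
\Gamma=\Big\{\sum_{j=0}^{m-1}c_j\nu^j(-j,1):\ 0\le c_j<\nu\Big\}.
$$

Its $\nu^m$ second coordinates are distinct. The value $a+tb$ does not depend on $c_t$, so it takes at most $\nu^{m-1}\le k$ values. Hence $K_m(k)\ge\nu^m\ge2^{-m}k^{m/(m-1)}$. ∎

## Appendix C: Proof of Theorem 3

Put $\tau=1/(4000k^6)$, so that the hypothesis reads $\lambda\ge8\rho/\tau$. Let $\boldsymbol X=\mathrm{mat}_p(\bar{\boldsymbol x})$.

**Lemma 8.** *Some test subspace contains a unit vector $\boldsymbol y$ with $\langle\boldsymbol y,\bar{\boldsymbol x}\rangle^2\ge\tau$.*

*Proof.* Apply Theorem 1 to $\bar{\boldsymbol x}$. Let $J$ be the set of indices $j$ for which $[(j-1)p,(j+2)p)$ lies within one interval $[n_i+L,n_{i+1})$. For a nonzero column outside $J$, this interval of length $3p$ meets a transient or contains $d$. There are at most $k^2(L/p+3)+1\le2000k^6$ such columns. If they carry at least half of $\|\bar{\boldsymbol x}\|^2$, one of them carries at least $\tau$, and a test subspace of the first kind suffices.

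Otherwise the submatrix $\boldsymbol X_J$ satisfies $\|\boldsymbol X_J\|_F^2\ge1/2$. Its rank is at most $k$, so some unit vector $\boldsymbol v\in\mathbb R^J$ has $\|\boldsymbol X_J\boldsymbol v\|^2\ge1/(2k)$. Define

$$
u(n)=\sum_{j\in J}v_j\,\bar x\big((j-1)p+n\big),\qquad0\le n<3p.
$$

This is the restriction of a solution of $Q(S)f=0$, and its middle third is $\boldsymbol X_J\boldsymbol v$. The Hankel matrix $\boldsymbol H=(u(a+b))_{0\le a<p,\ 0\le b\le2p}$ therefore has rank at most $k^2$. Each entry of the middle third appears in it $p$ times, so

$$
\|\boldsymbol H\|^2\ge\|\boldsymbol H\|_F^2/k^2\ge p/(2k^3).
$$

Now $\boldsymbol H$ is a submatrix of the $3p\times3p$ matrix $(u((a+b)\bmod3p))$, which is a circulant up to a permutation of rows. The singular values of the latter are $|\sum_nu(n)e^{\mathrm in\theta}|$, for $\theta\in\frac{2\pi}{3p}\mathbb Z$. Split this sum into thirds and apply Cauchy–Schwarz in $j$ to each. With $\boldsymbol e_\theta=(e^{\mathrm in\theta})_{0\le n<p}$, its modulus is at most $3\|\boldsymbol X^\top\boldsymbol e_\theta\|$. Hence some $\theta$ on the grid satisfies

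$$
\|\boldsymbol X^\top\mathrm{Re}\,\boldsymbol e_\theta\|^2+\|\boldsymbol X^\top\mathrm{Im}\,\boldsymbol e_\theta\|^2\ge p/(18k^3).
$$

The squared norms of $\mathrm{Re}\,\boldsymbol e_\theta$ and $\mathrm{Im}\,\boldsymbol e_\theta$ add up to $p$. So one of them is a nonzero vector $\boldsymbol g$ with $\|\boldsymbol X^\top\boldsymbol g\|^2/\|\boldsymbol g\|^2\ge1/(18k^3)\ge\tau$. This ratio is the squared norm of the projection of $\bar{\boldsymbol x}$ onto the test subspace of $\boldsymbol g$. ∎

The next lemma is the usual error bound for a truncation step.

**Lemma 9.** *Let $\boldsymbol y$ be a unit vector with $r_p(\boldsymbol y)\le k$, and suppose that $c=\langle\boldsymbol y,\bar{\boldsymbol x}\rangle$ satisfies $\lambda|c|>2\rho$. One SMART-PM iteration from $\boldsymbol y$ gives a vector within distance $4\rho/(\lambda|c|)$ of $\bar{\boldsymbol x}$ or $-\bar{\boldsymbol x}$.*

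*Proof.* Write $\boldsymbol A\boldsymbol y/(\lambda c)=\bar{\boldsymbol x}+\boldsymbol e$, where $\boldsymbol e=\boldsymbol E\boldsymbol y/(\lambda c)$. Let $\bar{\boldsymbol x}+\boldsymbol\delta$ be its rank-$k$ truncation. Since $\bar{\boldsymbol x}$ is a competing approximation, $\|\boldsymbol e-\boldsymbol\delta\|\le\|\boldsymbol e\|$. Also $r_p(\boldsymbol\delta)\le2k$. Therefore

$$
\|\boldsymbol\delta\|^2\le2\langle\boldsymbol\delta,\boldsymbol e\rangle\le\frac{2\rho}{\lambda|c|}\|\boldsymbol\delta\|.
$$

In particular $\|\boldsymbol\delta\|<1$, so the truncation is nonzero. Normalizing it at most doubles its distance to $\bar{\boldsymbol x}$, and gives the next iterate up to sign. ∎

*Proof of Theorem 3.* Every vector in a test subspace has $r_p\le1$. Lemma 8 and the choice of $\boldsymbol x_0$ give

$$
\lambda\langle\boldsymbol x_0,\bar{\boldsymbol x}\rangle^2+\rho\ \ge\ \boldsymbol x_0^\top\boldsymbol A\boldsymbol x_0\ \ge\ \lambda\tau-\rho.
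$$

Hence $\langle\boldsymbol x_0,\bar{\boldsymbol x}\rangle^2\ge\tau/2$. By Lemma 9, $\boldsymbol x_1$ is within $\sqrt{\tau/2}\le1$ of $\pm\bar{\boldsymbol x}$, so $|\langle\boldsymbol x_1,\bar{\boldsymbol x}\rangle|\ge1/2$. A second application of Lemma 9 gives the error bound $8\rho/\lambda$.

For Gaussian noise, let $\mathcal S$ be the set of unit vectors with $r_p\le2k$, and let $F=\sup_{\boldsymbol y,\boldsymbol z\in\mathcal S}\boldsymbol y^\top\boldsymbol G\boldsymbol z$. Then $\rho\le\sqrt2F$. For any subset $\mathcal S$ of the unit sphere, the Chevet–Gordon inequality (Gordon, 1985) states that $\mathbb EF\le2\,\mathbb E\sup_{\boldsymbol y\in\mathcal S}\langle\boldsymbol\xi,\boldsymbol y\rangle$, where $\boldsymbol\xi$ is a standard Gaussian vector. Here this yields

$$
\mathbb EF\le2\sqrt{2k}\ \mathbb E\|\mathrm{mat}_p(\boldsymbol\xi)\|\le2\sqrt{2k}\,(\sqrt p+\sqrt q).
$$

The function $F$ is $1$-Lipschitz in $\boldsymbol G$ for the Frobenius norm. By Gaussian concentration, $F\le\mathbb EF+\sqrt{2kp}$ with probability at least $1-e^{-kp}$. Since $q\le2p$, on this event $\rho\le(6+4\sqrt2)\sqrt{kp}\le12\sqrt{kp}$. ∎
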